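\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{claim}{Claim}
\newcommand{\C}{\mathcal C}
\newcommand{\V}{\mathcal V}
\newcommand{\cO}{\mathcal O}

\title{Shortlisting Before the Rule Is Known:\\ Extra Seats in Biclique-Free Multiwinner Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preprocessing algorithms for \textsc{Multiwinner Election} usually take the voting rule as given. We ask whether candidates can be shortlisted before the rule is chosen, with no loss of welfare, if the committee may grow slightly. The answer is yes when no $d$ voters approve the same $d$ candidates. For committee size $k$, we compute in polynomial time a shortlist of $(k+d)^{\cO(d^2)}$ candidates with two properties. First, for each Thiele or generalized Gini rule with non-increasing weights, and for leximin and Nash welfare, it contains a committee of size at most $k+1$ that is as good as the best committee of size $k$. Second, every committee of size $k$ is weakly Lorenz-dominated by a shortlisted committee with at most $\max\{1,d-2\}$ extra seats. This number of seats is optimal for shortlists of size bounded in $k$ and computable in FPT time, unless $\mathsf{FPT}=\mathsf{W[1]}$. For polynomial-time algorithms the order $d^2$ of the exponent is optimal, unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.

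For a known submodular Thiele score, possibly with voter-specific weights, we obtain a polynomial kernel that costs one seat on the larger class of profiles of bounded semi-ladder index. This answers a question of Kundu, Saha, Saurabh and Upasana on \textsc{Partial Set Cover}. On that class, a shortlist serving all Thiele rules with one extra seat can require $2^{\Omega(\sqrt k)}$ candidates.
\end{abstract}

\section{Introduction}

An approval-based \textsc{Multiwinner Election} has a set $\C$ of $m$ candidates, a set $\V$ of $n$ voters with ballots $A_v\subseteq\C$, and a number $k$ of seats. Voter $v$ obtains utility $u_v(S)=|A_v\cap S|$ from a committee $S\subseteq\C$. A \emph{Thiele rule} with weights $\lambda_1\ge\lambda_2\ge\dots\ge0$ selects $k$ candidates maximizing $\sum_v\sum_{j\le u_v(S)}\lambda_j$. Throughout this paper the weights are non-increasing, so the score is submodular. Approval voting uses $(1,1,\dots)$, proportional approval voting (PAV) uses $(1,\frac12,\frac13,\dots)$, and the Chamberlin--Courant rule uses $(1,0,\dots)$~\cite{LS}. These rules can favor very different candidates, and egalitarian objectives add further options.

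\medskip\noindent
\textbf{Context of the results.}
Computing a PAV committee is $\mathsf{W[1]}$-hard in $k$ even for ballots of size two~\cite{Aziz}. Skowron~\cite{Skowron} gave a parameterized approximation scheme for ballots of bounded size. Gupta, Jain, Saha, Saurabh and Upasana~\cite{GJSSU} moved to \emph{$K_{d,d}$-free} profiles, in which no $d$ voters approve the same $d$ candidates. Extending the work of Jain et al.~\cite{Jain} and Manurangsi~\cite{Man} on coverage, they proved two kinds of guarantee. One is a lossy kernel with $(dk/\epsilon)^{\cO(d^2)}$ candidates, which gives up an $\epsilon$ fraction of the score. The other is an FPT algorithm that gives up no score but uses $k+1$ seats. They allow each voter her own weights, treating the ratio between the largest and smallest first weights as a constant.

Kundu, Saha, Saurabh and Upasana~\cite{KSSU} extended the $(k+1)$-seat algorithm for weighted coverage, that is, for \textsc{Partial Set Cover}, to instances of bounded semi-ladder index. They showed that it does not extend to bounded VC-dimension unless $\mathsf{FPT}=\mathsf{W[1]}$. These additive algorithms use branching and do not give polynomial kernels. Kundu et al.\ ask whether \textsc{Partial Set Cover} has a lossy kernel for bounded semi-ladder index, or even when each element lies in at most three sets. Polynomial kernels are known when \emph{all} elements must be covered~\cite{PRS,Gui}.

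The candidate deletion rules of~\cite{GJSSU} compare only the scores of single candidates, and these do not depend on $\lambda_2,\lambda_3,\dots$. Together with the additive algorithm, this suggests the following question.
\begin{quote}
\emph{Is there one small shortlist, computed from the ballots alone, in which an extra seat recovers the full optimum of whichever rule is chosen afterwards?}
\end{quote}
A multiplicative guarantee does not settle this. An $\epsilon$ fraction of the total score can exceed everything that further seats could add, and it says little about the worst-off voters. Solutions and portfolios that serve many fair objectives up to multiplicative factors have been studied for other problems~\cite{GM,GMS}, and shortlisting has been studied axiomatically~\cite{LM}. We know of no earlier work on the question above.

\medskip\noindent
\textbf{Results and overview.}
A committee $S$ \emph{Lorenz-dominates} $O$ if, for every $r$, the sum of the $r$ smallest utilities under $S$ is at least the corresponding sum under $O$. All our algorithms are deterministic.
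\begin{itemize}
\item For $K_{d,d}$-free profiles we compute in polynomial time a shortlist of $(k+d)^{\cO(d^2)}$ candidates (Theorem~\ref{thm:shortlist}). With one extra seat it matches the optimum of every Thiele rule, of generalized Gini rules with non-increasing weights, of leximin and of Nash welfare. With $\max\{1,d-2\}$ extra seats it Lorenz-dominates any given committee of size at most $k$. Once the rule is known, exhaustive search in the shortlist finds the committee in FPT time.

\item For a known score with arbitrary voter-specific non-increasing weights, we give a polynomial kernel that costs one seat on profiles of bounded semi-ladder index (Theorem~\ref{thm:kernel}). Its size does not depend on the weights. The question of Kundu et al.\ therefore has a positive answer (Corollary~\ref{cor:psc}).

\item Under standard assumptions, neither the number $\max\{1,d-2\}$ nor the order $d^2$ of the exponent can be improved by an efficient algorithm (Theorems~\ref{thm:seats} and~\ref{thm:size}). Unconditionally, a rule-independent shortlist of bounded size needs an extra seat when $d\ge3$. With one extra seat, it may need $2^{\Omega(\sqrt k)}$ candidates at semi-ladder index four (Theorem~\ref{thm:uncond}).
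\end{itemize}

The positive results come from an exchange theorem (Theorem~\ref{thm:exchange}). It moves any committee $O$ into a shortlist of polynomial size, losing only a small fraction of what the best additional candidate would add to $O$. The difficulty is that this amount depends on $O$ and ranges over many scales. We construct a single list of requirements with the following property: a committee that violates one of them would gain much from another seat, relative to what remains undecided at that point. Only polynomially many requirements can be the \emph{first} one violated, and each of these fixes a scale at which candidates can be rounded.

The other ingredients have known sources. Lemma~\ref{lem:descent} is a density argument of the kind used in~\cite{PRS,Jain,Gui}. Lemma~\ref{lem:spread} replaces the sunflower rules of~\cite{Man,GJSSU} by spread distributions, in the spirit of~\cite{ALWZ}. Grouping by rounded objective values is standard for approximate Pareto sets~\cite{PY}, and we reduce the voters by scaling and rounding, as do~\cite{Man,GJSSU}.

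\section{The Problem in the Lorenz Framework}

The \emph{profile graph} is the bipartite graph on $\C\uplus\V$ that joins $v$ to the members of $A_v$. We write $N(c)$ for the voters approving $c$, and $N(S)=\bigcup_{c\in S}N(c)$. We abbreviate $S\cup\{c\}$ and $S\setminus\{c\}$ to $S+c$ and $S-c$. We assume $\C\ne\emptyset$, $k\ge1$ and $d\ge2$.

A \emph{score} is a function
\[
f(S)=\sum_{v\in\V}\sum_{j=1}^{u_v(S)}\lambda^v_j ,
\]
where each $\lambda^v$ is a non-increasing vector of $|A_v|$ nonnegative numbers, extended by zeros. Weights that are part of an input are rational. In a \emph{Thiele score}, all the vectors are prefixes of one sequence $\lambda$. Every score is monotone and submodular, so the value of one more seat,
\[
\Delta_f(S)=\max_{c\in\C}\bigl(f(S+c)-f(S)\bigr),
\]
is nonnegative and does not increase as $S$ grows.

Let $L_r(S)$ be the sum of the $r$ smallest utilities under $S$. Let $F_\ell(S)=\sum_v\min\{\ell,u_v(S)\}$, which is an integer-valued Thiele score. The next fact is classical.

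\begin{lemma}\label{lem:lorenz}
For $0\le r\le n$ and $0\le\ell\le m$,
\[
L_r(S)=\max_{0\le j\le m}\bigl(F_j(S)-(n-r)j\bigr),\qquad
F_\ell(S)=\min_{0\le i\le n}\bigl(L_i(S)+(n-i)\ell\bigr).
\]
Hence $S$ Lorenz-dominates $O$ if and only if $F_\ell(S)\ge F_\ell(O)$ for all $\ell\ge1$.
\end{lemma}
\begin{proof}
We have $F_\ell(S)\le L_r(S)+(n-r)\ell$. Equality holds if the $r$ smallest utilities are at most $\ell$ and the others are at least $\ell$. Each $r$ has such an $\ell$, and each $\ell$ has such an $r$. Finally, $F_\ell=F_m$ for $\ell\ge m$.
\end{proof}

\begin{definition}
A welfare function is \emph{admissible} if it has the form $S\mapsto\Phi(F_1(S),\dots,F_m(S))$, where $\Phi\colon\mathbb R^m\to\mathbb R$ is convex and non-decreasing in each coordinate.
\end{definition}

A Thiele score equals $\sum_{\ell\le m}(\lambda_\ell-\lambda_{\ell+1})F_\ell$ with $\lambda_{m+1}=0$, so it is admissible. The weights $\lambda_j=(n+1)^{-j}$ induce the leximin order. Taking $\lambda_1$ large and $\lambda_j=\ln\frac{j}{j-1}$ for $j\ge2$ induces the Nash order, which compares first the number of positive utilities and then their product. A generalized Gini function applies non-increasing nonnegative weights to the utilities sorted in increasing order. It is a nonnegative combination of the $L_r$, and so is admissible by Lemma~\ref{lem:lorenz}.

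\begin{definition}[\cite{FPST}]
A \emph{semi-ladder of order $s$} consists of candidates $c_1,\dots,c_s$ and voters $v_1,\dots,v_s$ such that $c_i\notin A_{v_i}$ for all $i$, and $c_i\in A_{v_j}$ for all $i<j$. The \emph{semi-ladder index} of a profile is the largest order of a semi-ladder in it.
\end{definition}

Reversing the order shows that the definition is symmetric in candidates and voters. A $K_{d,d}$-free profile has index at most $2d-1$, since $v_{d+1},\dots,v_{2d}$ would all approve $c_1,\dots,c_d$. In a semi-ladder, the sets $\bigcap_{j\ge i}A_{v_j}$ for $i=1,\dots,s$ form a strictly increasing chain. Thus ballots of size at most $\delta$ give index at most $\delta+1$.

From now on, $h\ge1$ is a given upper bound on the index. No $h+1$ voters are shattered by the sets $N(c)$, since that would give a semi-ladder of order $h+1$. The Sauer--Shelah lemma~\cite{Sauer} therefore gives
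\begin{equation}\label{eq:traces}
|\{N(c)\cap W:c\in\C\}|\le(|W|+1)^h\qquad\text{for every }W\subseteq\V,
\end{equation}
and likewise with the two sides exchanged.

\section{Exchanging a Committee into a Shortlist}

\paragraph{Overview of the algorithm.}
We first compute polynomially many \emph{states}. A state prescribes some committee members and a lower bound on the utility of each voter. For each choice of states, we group the other candidates into classes and keep a few from each class. Any discarded member of a committee can then be swapped for a kept member of its class at little cost.

\paragraph{Keeping a few candidates from a class.}
For a weight function $\mu$ we write $\mu(X)=\sum_{v\in X}\mu(v)$. By symmetry, the next two lemmas also hold with candidates and voters exchanged.

\begin{lemma}\label{lem:descent}
Given $\mu\colon\V\to\mathbb Q_{\ge0}$, a set $X_0\subseteq\V$ and an integer $r\ge1$, one can find in polynomial time a set $X\subseteq X_0$ with $\mu(X)\ge\mu(X_0)/r^h$ such that every candidate $c$ satisfies $X\subseteq N(c)$ or $\mu(X\cap N(c))\le\mu(X)/r$.
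\end{lemma}
\begin{proof}
If $X_{i-1}$ fails the last condition for a candidate $c_i$, put $X_i=X_{i-1}\cap N(c_i)$ and choose $v_i\in X_{i-1}\setminus N(c_i)$. These candidates and voters form a semi-ladder, so there are at most $h$ steps. Each step retains at least a $1/r$ fraction of the weight.
\end{proof}

\begin{lemma}\label{lem:spread}
Given an ordered set of candidates and an integer $q\ge1$, one can in polynomial time keep fewer than $(q+1)^{h+1}$ of them so that the following holds. For each discarded $x$ there is a probability distribution $\pi_x$ on the kept candidates preceding $x$ with
\[
\pi_x(y)\le1/q\quad\text{for every candidate }y,\qquad
\pi_x(A_v)\le1/q\quad\text{for every }v\notin N(x).
\]
\end{lemma}
\begin{proof}
Scan the candidates in order. Discard $x$ if such a distribution exists on the candidates kept so far, and keep it otherwise. The test is a linear program.

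Suppose that at least $(q+1)^{h+1}$ candidates are kept. Apply the symmetric form of Lemma~\ref{lem:descent} to them, with unit weights and $r=q+1$. It gives a set $X$ of at least $q+1$ kept candidates such that every voter approves either all of $X$ or at most $|X|/(q+1)$ of its members. Let $x$ be the last member of $X$. Since $|X|-1\ge q$ and $|X|/(q+1)\le(|X|-1)/q$, the uniform distribution on $X-x$ passes the test. So $x$ was discarded, a contradiction.
\end{proof}

When Lemma~\ref{lem:spread} is applied to voters, a union bound over $S\setminus A_v$ gives the following.
\begin{equation}\label{eq:dual}
\text{If $v$ is discarded and $|S|<q$, then some earlier kept voter $v'$ has $u_{v'}(S)\le u_v(S)$.}
\end{equation}

\paragraph{Computing the states.}
Fix a score $f$, and put $K=(k+2)^{h+2}$. A \emph{state} is a pair $(P,b)$, where $P\subseteq\C$ and $b$ assigns to each voter an integer $b_v\ge u_v(P)$. Its \emph{residual weights} and its \emph{scale} are
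\[
\mu(v)=\lambda^v_{b_v+1},\qquad M=\max_{c\notin P}\mu(N(c)),
\]
with $M=0$ if $P=\C$.

\begin{lemma}\label{lem:states}
In time polynomial in the input length and $k$, one can compute a set $W$ of fewer than $K$ voters and a family of at most $K$ states, each with $|P|\le k$, with the following property. For every committee $O$ with $|O|\le k$, some state in the family satisfies:
\begin{enumerate}
\item[(i)] $P\subseteq O$ and $M\le K\Delta_f(O)$;
\item[(ii)] if $|S|\le k$, $P\subseteq S$ and $u_w(S)=u_w(O)$ for all $w\in W$, then $u_v(S)\ge b_v$ for all $v\in\V$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two kinds of requirement on a committee $S$: a \emph{candidate requirement} ``$c\in S$'' and a \emph{voter requirement} ``$u_v(S)\ge j$''. A list of requirements defines a state. Here $P$ is the set of required candidates, and $b_v$ is the maximum of $u_v(P)$ and all bounds listed for $v$. A committee that satisfies the list contains $P$ and gives each voter utility at least $b_v$.

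\begin{algorithm}[ht]
\caption{The list of requirements for a score $f$}\label{alg:req}
\begin{algorithmic}[1]
\State Start with the empty list. The symbols $P,b,\mu,M$ always refer to the current list.
\While{$M>0$, $|P|\le k$, and $b_v\le k$ for all $v$}
\State Choose $c\notin P$ with $\mu(N(c))=M$.
\State Choose $j\in\{0,\dots,k\}$ such that $X_0=\{v\in N(c):b_v=j\}$ has $\mu(X_0)\ge M/(k+1)$.
\State Obtain $X\subseteq X_0$ from Lemma~\ref{lem:descent} with $r=k+1$, and let $Y=\bigcap_{v\in X}A_v$.
\If{$|Y|\le j$} append ``$c\in S$''.
\Else{} choose $v^*\in X$ and append ``$u_{v^*}(S)\ge j+1$''.
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

Run Algorithm~\ref{alg:req}. In every iteration $\mu(X)\ge M/(k+1)^{h+1}>0$, so $X$ is nonempty, and $c\in Y$. Each iteration enlarges $P$ or increases some $b_v$. Hence no requirement is repeated, and there are at most $(n+1)(k+1)$ iterations.

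\begin{claim}\label{cl:gain}
If $|S|\le k$ and $S$ violates a requirement that was appended to a list of scale $M$, then $\Delta_f(S)\ge M/K$.
\end{claim}
\begin{proof}
Use the notation of that iteration. For a candidate requirement we have $|Y|\le j$ and $c\in Y\setminus S$. For a voter requirement we have $|S\cap Y|\le u_{v^*}(S)\le j<|Y|$. In both cases $|S\cap Y|\le j$, and there is a candidate $y\in Y\setminus S$.

Let $X'=X\setminus N(S\setminus Y)$. Each candidate outside $Y$ is approved by weight at most $\mu(X)/(k+1)$ in $X$. Therefore
\[
\mu(X')\ge\frac{\mu(X)}{k+1}\ge\frac{M}{(k+1)^{h+2}}\ge\frac MK .
\]
Every $v\in X'$ approves $y$ and has $u_v(S)\le j$. Adding $y$ thus increases her contribution by at least $\lambda^v_{j+1}=\mu(v)$.
\end{proof}

For each $j\in\{1,\dots,k+1\}$, consider the voters $v$ for which ``$u_v(S)\ge j$'' is listed, in the order of these requirements. Apply Lemma~\ref{lem:spread} to them with $q=k+1$. Call ``$u_v(S)\ge j$'' \emph{essential} if $v$ is kept in this application. Call every candidate requirement essential too. The number of essential requirements is at most
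\[
(k+1)\bigl((k+2)^{h+1}-1\bigr)+(k+1)<K .
\]

\begin{claim}\label{cl:first}
If $|S|\le k$, then the first requirement that $S$ violates, if there is one, is essential.
\end{claim}
\begin{proof}
Suppose that $S$ violates an inessential requirement ``$u_v(S)\ge j$''. By~\eqref{eq:dual}, there is an earlier requirement ``$u_{v'}(S)\ge j$'' with $u_{v'}(S)\le u_v(S)<j$.
\end{proof}

Let $W$ be the set of voters that occur in essential requirements. Output the state immediately before each essential requirement, and also the final state if it has $|P|\le k$.

Given $O$, take the state of the longest prefix of the list that $O$ satisfies. Then $P\subseteq O$. If the prefix is the whole list, then $|P|\le k$ and all $b_v\le k$. So the state was output, and the loop ended with $M=0$. Otherwise the state was output by Claim~\ref{cl:first}, and $M\le K\Delta_f(O)$ by Claim~\ref{cl:gain}. This proves~(i). A committee $S$ as in~(ii) satisfies all essential requirements in the prefix. By Claim~\ref{cl:first} it satisfies the whole prefix, which proves~(ii).
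\end{proof}

\paragraph{Building the shortlist.}
The application to Lorenz dominance needs several scores at once.

\begin{theorem}\label{thm:exchange}
Given a profile of semi-ladder index at most $h$, scores $f_1,\dots,f_p$ and integers $k,Q\ge1$, one can compute in polynomial time a set $T\subseteq\C$ of size $(pKQ)^{\cO(h+p)}$, where $K=(k+2)^{h+2}$, with the following property. For every $O\subseteq\C$ with $|O|\le k$ there is $S\subseteq T$ with $|S|=|O|$ and
\begin{equation}\label{eq:main}
f_i(S)\ge f_i(O)-\Delta_{f_i}(O)/Q\qquad(1\le i\le p).
\end{equation}
If moreover the profile is $K_{d,d}$-free and $Q\ge dk^d$, then $S$ can be chosen to satisfy also
\begin{equation}\label{eq:high}
F_{d-1}(S)\ge F_{d-1}(O)-Q,\qquad F_\ell(S)\ge F_\ell(O)\quad\text{for all }\ell\ge d.
\end{equation}
The degree of the polynomial bounding the running time is an absolute constant.
\end{theorem}

\begin{proof}
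Put $R=2kKQ$ and $q=k+pkR+Q+1$. Apply Lemma~\ref{lem:states} to each score, and let $W$ be the union of the $p$ sets of voters. Then $|W|+1\le pK$.

Consider every tuple consisting of one state $(P_i,b^i)$ for each $f_i$. Write $\mu_i$ and $M_i$ for the residual weights and scales, and let $P=\bigcup_iP_i$. Put two candidates of $\C\setminus P$ in the same class if they have the same neighbors in $W$ and the same value of
\[
\lfloor R\,\mu_i(N(\cdot))/M_i\rfloor\in\{0,\dots,R\}
\]
for every $i$ with $M_i>0$. Within a class, the values $\mu_i(N(\cdot))$ differ by at most $M_i/R$. This holds also when $M_i=0$. Order each class by non-increasing number of approvals, and apply Lemma~\ref{lem:spread} with parameter $q$. Add $P$ and all kept candidates to $T$.

By~\eqref{eq:traces}, summing over the tuples gives
\[
|T|\le K^p\bigl(pk+(pK)^h(R+1)^p(q+1)^{h+1}\bigr)=(pKQ)^{\cO(h+p)} .
\]
If this explicit bound is at least $m$, we skip the construction and return $T=\C$. Otherwise $k$, $q$ and the number of tuples are below $m$, and the construction takes polynomial time.

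Now fix $O$ and the tuple of states that Lemma~\ref{lem:states} provides for it. Starting from $S=O$, we replace the members outside $T$ one at a time. We maintain
\begin{equation}\label{eq:inv}
|S|=|O|,\qquad P\subseteq S,\qquad u_w(S)=u_w(O)\quad\text{for all }w\in W.
\end{equation}
By Lemma~\ref{lem:states}(ii), these conditions imply $u_v(S)\ge b^i_v$ for all $v$ and $i$.

Let $x\in S\setminus T$. Then $x\notin P$, and $x$ was discarded from its class. Put $B_i=N(S\setminus P_i)$, so that $\mu_i(B_i)\le kM_i$. Under the additional hypothesis for~\eqref{eq:high}, let $Z=\{v:u_v(S)\ge d\}$, which has size at most $(d-1)\binom kd\le Q$. Without that hypothesis, let $Z=\emptyset$.

\begin{claim}\label{cl:choice}
There is a kept candidate $y\notin S$, preceding $x$ in its class, such that $V^+=N(y)\setminus N(x)$ is disjoint from $Z$ and satisfies $\mu_i(V^+\cap B_i)\le M_i/R$ for all $i$.
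\end{claim}
\begin{proof}
Draw $y$ from $\pi_x$. It lies in $S$ with probability at most $k/q$. Each voter lies in $V^+$ with probability at most $1/q$, so $V^+$ meets $Z$ with probability at most $Q/q$. The expectation of $\mu_i(V^+\cap B_i)$ is at most $kM_i/q$. By Markov's inequality, it exceeds $M_i/R$ with probability at most $kR/q$; the probability is zero if $M_i=0$. The total probability of failure is at most $(k+Q+pkR)/q<1$.
\end{proof}

Let $S'=S-x+y$ and $V^-=N(x)\setminus N(y)$. Since $x\notin P$, and $x$ and $y$ have the same neighbors in $W$, the committee $S'$ satisfies~\eqref{eq:inv}. Only the voters in $V^+\cup V^-$ change their utility.

\begin{claim}\label{cl:swap}
$f_i(S')\ge f_i(S)-2M_i/R$ for every $i$.
\end{claim}
\begin{proof}
Let $\lambda^v$ be the vectors of $f_i$. A voter $v\in V^-$ loses $\lambda^v_{u_v(S')+1}$. This is at most $\mu_i(v)$, because $u_v(S')\ge b^i_v$. A voter $v\in V^+\setminus B_i$ has $u_v(S)=u_v(P_i)\le b^i_v$, so she gains at least $\mu_i(v)$. Hence
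\begin{align*}
f_i(S')-f_i(S)&\ge\mu_i(V^+)-\mu_i(V^+\cap B_i)-\mu_i(V^-)\\
&=\mu_i(N(y))-\mu_i(N(x))-\mu_i(V^+\cap B_i)\ \ge\ -2M_i/R.\qedhere
\end{align*}
\end{proof}

After at most $k$ swaps the committee lies in $T$. The total loss in $f_i$ is at most $2kM_i/R$, which is at most $\Delta_{f_i}(O)/Q$ by Lemma~\ref{lem:states}(i). This proves~\eqref{eq:main}.

For~\eqref{eq:high}, note that $|V^+|\ge|V^-|$, because $y$ precedes $x$. Under $F_\ell$, each voter of $V^-$ loses at most one, and each $v\in V^+$ with $u_v(S)<\ell$ gains one. Thus
\[
F_\ell(S')\ge F_\ell(S)-|\{v\in V^+:u_v(S)\ge\ell\}| .
\]
For $\ell\ge d$ the last set is empty, since $V^+\cap Z=\emptyset$. For $\ell=d-1$, each of its voters approves $y$ and $d-1$ members of $S$. So it has at most $(d-1)\binom k{d-1}\le dk^{d-1}$ elements. Over all swaps, $F_{d-1}$ falls by at most $dk^d\le Q$.
\end{proof}

\section{One Shortlist for All Rules}

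We add the extra candidates to the committee first and apply the exchange theorem afterwards. Their gains then pay for the exchange.

\begin{theorem}\label{thm:shortlist}
Given $k$, $d$ and a $K_{d,d}$-free profile, one can compute in polynomial time a set $T$ of $(k+d)^{\cO(d^2)}$ candidates such that the following hold for every $O\subseteq\C$ with $|O|\le k$.
\begin{enumerate}
\item[(a)] For every admissible welfare function, some $S\subseteq T$ with $|S|\le|O|+1$ has welfare at least that of $O$.
\item[(b)] Some $S\subseteq T$ with $|S|\le|O|+\max\{1,d-2\}$ Lorenz-dominates $O$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:exchange} to the scores $F_1,\dots,F_{d-1}$, with $h=2d-1$, committee size $k+d$, and $Q=d(k+d)^d$. The resulting set $T$ has the stated size.

Fix $O$. Write $\Delta_\ell=\Delta_{F_\ell}(O)$, and let $c_\ell$ be a candidate attaining it. Under $F_\ell$, the gain of a candidate $c\notin O$ is the number of voters $v\in N(c)$ with $u_v(O)<\ell$. So the gain of each candidate is non-decreasing in $\ell$, and $\Delta_1\le\Delta_2\le\cdots$.

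Let $O^+\supseteq O$ have size at most $k+d$. Since $\Delta_{F_\ell}(O^+)\le\Delta_\ell$, there is $S\subseteq T$ with $|S|=|O^+|$ and
\begin{align}
F_\ell(S)&\ge F_\ell(O^+)-\Delta_\ell/Q&&(\ell\le d-1),\label{eq:a}\\
F_{d-1}(S)&\ge F_{d-1}(O^+)-Q,\label{eq:b}\\
F_\ell(S)&\ge F_\ell(O)&&(\ell\ge d).\label{eq:c}
\end{align}

\paragraph{Proof of (a).}
For $1\le i\le d-1$, let $S_i$ be the committee obtained from $O^+=O+c_i$. For $\ell\le d-1$, summing~\eqref{eq:a} over $i$ gives
\[
\sum_{i=1}^{d-1}F_\ell(S_i)\ge(d-1)F_\ell(O)+\Delta_\ell-(d-1)\Delta_\ell/Q\ge(d-1)F_\ell(O).
\]
By~\eqref{eq:c}, the sum is at least $(d-1)F_\ell(O)$ for $\ell\ge d$ as well. So the average of the vectors $(F_\ell(S_i))_\ell$ is coordinatewise at least $(F_\ell(O))_\ell$. By monotonicity and convexity of $\Phi$, some $S_i$ has welfare at least that of $O$.

\paragraph{Proof of (b).}
By Lemma~\ref{lem:lorenz} and~\eqref{eq:c}, it suffices to ensure $F_\ell(S)\ge F_\ell(O)$ for $\ell\le d-1$.
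\begin{description}
\item[Case 1:] $d\ge3$ and $\Delta_{d-2}\ge Q$. Take $O^+=O\cup\{c_1,\dots,c_{d-2}\}$. For $\ell\le d-2$ we have $F_\ell(O^+)\ge F_\ell(O)+\Delta_\ell$, and~\eqref{eq:a} suffices. Adding $c_{d-2}$ to $O$ raises $F_{d-1}$ by at least $\Delta_{d-2}\ge Q$, so~\eqref{eq:b} handles $\ell=d-1$.
\item[Case 2:] $d=2$ or $\Delta_{d-2}<Q$. Take $O^+=O+c_{d-1}$. Then~\eqref{eq:a} handles $\ell=d-1$. For $\ell\le d-2$ it gives $F_\ell(S)>F_\ell(O)-1$, which suffices because $F_\ell$ is integer-valued.\qedhere
\end{description}
\end{proof}

Enumerating subsets of $T$ gives the following.

\begin{corollary}
Consider $K_{d,d}$-free profiles and a welfare function under which two committees can be compared in polynomial time. If the function is admissible, a committee of at most $k+1$ members that is as good as every committee of size $k$ can be found in time $(k+d)^{\cO(d^2k)}(n+m)^{\cO(1)}$. If it is only monotone under Lorenz dominance, the same holds with at most $k+\max\{1,d-2\}$ members, in time $(k+d)^{\cO(d^2(k+d))}(n+m)^{\cO(1)}$.
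\end{corollary}

\section{Additive Kernel for a Known Score}

We now treat the decision problem of~\cite{GJSSU}: given a profile, a score $f$, an integer $k$ and a threshold $t$, is there a committee of at most $k$ members with score at least $t$? Theorem~\ref{thm:exchange} reduces the candidates at the cost of half the value of the extra seat. The other half pays for rounding the weights.

\begin{theorem}\label{thm:kernel}
Given an instance of semi-ladder index at most $h$, one can compute in polynomial time an induced subgraph of the profile graph with candidate set $T$, a score $f'$ on it with integer weights, and an integer $t'$, such that:
\begin{enumerate}
\item[(i)] if $O\subseteq\C$, $|O|\le k$ and $f(O)\ge t$, then some $S\subseteq T$ has $|S|\le|O|+1$ and $f'(S)\ge t'$;
\item[(ii)] every $S\subseteq T$ with $f'(S)\ge t'$ has $f(S)\ge t$.
\end{enumerate}
There are $(k+1)^{\cO(h^2)}$ candidates. The number of voters, the sum of all weights and $|t'|$ are $(k+1)^{\cO(h^3)}$.
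\end{theorem}

\begin{proof}
\emph{Reducing the candidates.}
Obtain $T$ from Theorem~\ref{thm:exchange} with the single score $f$, committee size $k+1$ and $Q=2$. Put $\tau=|T|\ge1$ and $U=f(T)-t$. For $S\subseteq T$ let $D(S)=f(T)-f(S)\ge0$. Then $f(S)\ge t$ if and only if $D(S)\le U$.

Let $O$ be as in~(i), and let $c$ attain $\Delta=\Delta_f(O)$. Exchanging $O+c$ into $T$ gives a committee $S^*$ with $|S^*|\le|O|+1$ and $f(S^*)\ge f(O)+\Delta/2$. Monotonicity and submodularity give $f(T)-f(O)\le\tau\Delta$. Hence
\begin{equation}\label{eq:slack}
D(S^*)\le f(T)-f(O)-\frac\Delta2\le\Bigl(1-\frac1{2\tau}\Bigr)\bigl(f(T)-f(O)\bigr)\le\Bigl(1-\frac1{2\tau}\Bigr)U .
\end{equation}
In particular, no such $O$ exists if $U<0$. In that case we output no voters and $t'=1$. Assume now that $U\ge0$.

\emph{Reducing the voters.}
Keep one voter for each distinct nonempty set $A=A_v\cap T$. For $1\le j\le|A|$, let $w^A_j$ be the sum of $\lambda^v_j$ over all voters with $A_v\cap T=A$. By~\eqref{eq:traces} there are at most $J=\tau(\tau+1)^h$ pairs $(A,j)$, and
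\[
D(S)=\sum_{(A,j):\ j>|A\cap S|}w^A_j .
\]
Put $U'=2\tau J$. If $U>0$, replace each weight $w$ by $\min\{\lceil wU'/U\rceil,\ U'+1\}$. If $U=0$, replace each positive weight by $U'+1$. Both maps are monotone, so the new vectors are non-increasing and define a score $f'$. Let $D'(S)=f'(T)-f'(S)$ and $t'=f'(T)-U'$. Then $f'(S)\ge t'$ if and only if $D'(S)\le U'$. The new weights sum to at most $J(U'+1)$, which gives the size bounds.

If $U=0$, then $D'(S)\le U'$ is equivalent to $D(S)=0$. This gives~(ii), and~(i) follows from~\eqref{eq:slack}. Suppose that $U>0$. If $D'(S)\le U'$, then no term of $D'(S)$ equals $U'+1$. So $D(S)\le D'(S)\,U/U'\le U$, which is~(ii). Finally, \eqref{eq:slack} gives $D'(S^*)\le(1-\frac1{2\tau})U'+J=U'$, which is~(i).
\end{proof}

\textsc{Partial Set Cover} asks for the fewest sets that cover at least $t$ elements, or elements of total weight at least $t$. It is the case $\lambda^v_j=0$ for $j\ge2$. In the framework of~\cite{LPRS}, a feasible solution $S$ has value $\min\{|S|,k+1\}$. An $\alpha$-approximate kernel must lift every $\beta$-approximate solution of the reduced instance to an $\alpha\beta$-approximate solution of the original one, in polynomial time.

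\begin{corollary}\label{cor:psc}
For fixed $h$ and $\epsilon>0$, \textsc{Partial Set Cover} on instances of semi-ladder index at most $h$, with or without element weights, has a $(1+\epsilon)$-approximate kernel of size $(k+1)^{\cO(h^3)}$. The reduced instance is unweighted, and neither the semi-ladder index nor the maximum element frequency increases.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:kernel}, keep the parameter $k$, and replace each element of new weight $w$ by $w$ copies. Frequencies do not increase. Neither does the index, because the voters of a semi-ladder have distinct ballots.

The lifting algorithm returns a minimum solution if exhaustive search finds one with at most $1/\epsilon$ sets. Otherwise it returns the given solution if that is feasible, and $\C$ if not. If the minimum size $s$ exceeds $k$, every feasible solution has the optimal value $k+1$. If $1/\epsilon<s\le k$, then by~(i) the reduced optimum is at most $s+1\le(1+\epsilon)s$. By~(ii), its feasible solutions lift with unchanged value.
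\end{proof}

\section{Lower Bounds for Shortlists}

\paragraph{The number of extra seats.}

\begin{theorem}\label{thm:seats}
Fix $d\ge2$, let $\sigma=\max\{1,d-2\}$, and let $g$ be computable. Unless $\mathsf{FPT}=\mathsf{W[1]}$, no algorithm running in time $g(k)(n+m)^{\cO(1)}$ on $K_{d,d}$-free profiles outputs a set $T$ of at most $g(k)$ candidates such that every committee of size $k$ is Lorenz-dominated by a subset of $T$ of size at most $k+\sigma-1$.
\end{theorem}

\begin{proof}
We reduce from \textsc{Independent Set}, which is $\mathsf{W[1]}$-hard in the solution size $s$~\cite{Book}. Let $H$ be a simple graph with $\nu$ vertices. A \emph{block} has a candidate for each vertex of $H$. For each edge it has a voter approving the two ends, and for each vertex $x$ it has $\nu-\deg_H(x)$ voters approving only $x$. A set of at most $s$ of its candidates covers at most $\nu s$ voters, with equality exactly when it is an independent set of size $s$.

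Put $k=\sigma-1+\sigma s$ and $\beta=\nu(k+\sigma)$. Take $\sigma$ disjoint blocks and further candidates $a_1,\dots,a_{\sigma-1}$, called anchors. In block $\ell$, replace each voter by $\beta^{\ell-1}$ copies who also approve $a_1,\dots,a_{\ell-1}$. Give each anchor more private voters, approving only that anchor, than there are voters in all blocks together. If $d\ge3$, every ballot has size at most $\sigma+1=d-1$. If $d=2$, the profile is a single block, in which two candidates share at most one voter. In both cases it is $K_{d,d}$-free.

Suppose that $H$ has an independent set of size $s$. Let $O$ consist of the anchors and a copy of this set in every block. Let $S\subseteq T$ Lorenz-dominate $O$, with $|S|\le k+\sigma-1$. Since $F_1(S)\ge F_1(O)$, it contains all anchors. It has at most $\sigma s+\sigma-1$ other members, so its part $S_\ell$ in some block $\ell$ has size at most $s$.

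Compare $F_\ell(S)$ with $F_\ell(O)$. The private voters of the anchors contribute equally to both. So do the voters of blocks $j>\ell$, who approve at least $\ell$ anchors. The blocks $j<\ell$ contribute at most $\beta^{\ell-2}\nu|S|<\beta^{\ell-1}$ more to $F_\ell(S)$ than to $F_\ell(O)$. A voter of block $\ell$ contributes $\ell$ if she approves a chosen candidate of her block, and $\ell-1$ otherwise. If $S_\ell$ were not an independent set of size $s$, this block would contribute at least $\beta^{\ell-1}$ less to $F_\ell(S)$ than to $F_\ell(O)$. That contradicts Lemma~\ref{lem:lorenz}.

Thus $H$ has an independent set of size $s$ if and only if $T$ contains one within a block. Checking all subsets of $T$ decides this in FPT time.
\end{proof}

\paragraph{The length of the shortlist.}

\begin{proposition}[\cite{CGH}]\label{prop:cgh}
For fixed $\delta\ge4$ and $\epsilon>0$, \textsc{Dominating Set} on $\delta$-degenerate graphs, parameterized by the solution size $s$, has no kernel of size $\cO(s^{(\delta-1)(\delta-3)-\epsilon})$ unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.
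\end{proposition}

\begin{theorem}\label{thm:size}
There is a constant $\gamma>0$ such that the following holds for every sufficiently large fixed $d$, unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. No polynomial-time algorithm on $K_{d,d}$-free profiles outputs a set $T$ of $\cO(k^{\gamma d^2})$ candidates that always contains a committee $S$ with $|S|\le k+1$ and $F_1(S)\ge\max_{|O|\le k}F_1(O)$.
\end{theorem}

\begin{proof}
Let $\delta=\lfloor d/2\rfloor-1$, and let $(H,s)$ be a $\delta$-degenerate instance of \textsc{Dominating Set}. Take two disjoint copies of $H$. Make each vertex both a candidate and a voter who approves its closed neighborhood. A $K_{d,d}$ in this profile would give two disjoint sets of $\delta+1$ vertices that are completely joined, contradicting degeneracy. Run the supposed algorithm with $k=2s$. A set of at most $2s+1$ vertices has at most $s$ vertices in one of the copies. Hence $(H,s)$ is a yes-instance if and only if at most $k+1$ members of $T$ cover all voters.

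Apply Lemma~\ref{lem:spread} to the voters, in any order, with $q=k+2$. It keeps fewer than $(k+3)^{2d}$ voters. By~\eqref{eq:dual}, a committee of size at most $k+1$ that covers them covers everyone. We have thus obtained an equivalent \textsc{Set Cover} instance with $\cO(s^{\gamma d^2+2d})$ bits.

\textsc{Dominating Set} is $\mathsf{NP}$-complete on graphs of maximum degree three~\cite{GJ}. Reducing to that problem gives a kernel of size $\cO(s^{a(\gamma d^2+2d)})$ for an absolute constant $a$. Take $\gamma=1/(8a)$. Since $(\delta-1)(\delta-3)=d^2/4-\cO(d)$, this contradicts Proposition~\ref{prop:cgh} for large $d$.
\end{proof}

\paragraph{Limits of rule independence.}
The last bounds hold regardless of running time. Part~(b) shows that Theorem~\ref{thm:shortlist}, unlike Theorem~\ref{thm:kernel}, does not extend to bounded semi-ladder index.

\begin{theorem}\label{thm:uncond}
\begin{enumerate}
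\item[(a)] For every $r$ there is a profile with ballots of size at most two in which any set that contains an optimal committee of size two for each Thiele score has at least $r$ members.
\item[(b)] For infinitely many $k$ there is a profile of semi-ladder index at most four with the following property. Any set that contains, for each Thiele score, a committee of size at most $k+1$ as good as every committee of size $k$ has $2^{\Omega(\sqrt k)}$ members.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take candidates $a,x_1,\dots,x_r$. There are $5r^2$ ballots $\{a\}$, and for each $i$ there are $r^2-i^2$ ballots $\{x_i\}$ and $2ri$ ballots $\{a,x_i\}$. Consider the weights $(1,j/r,0,\dots)$, where $1\le j\le r$. Each $x_i$ has at most $2r^2$ approvals, so every optimal pair contains $a$. Adding $x_i$ to $\{a\}$ gains
\[
r^2-i^2+2ij=r^2+j^2-(i-j)^2 .
\]
The unique optimal pair is therefore $\{a,x_j\}$.

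(b) Let $p\ge2$ be even. Take disjoint sets of anchors $Z_0,\dots,Z_{p-1}$ with $|Z_j|=j$, and let $Z$ be their union. For every $I\subseteq\{1,\dots,p\}$ of size $p/2$, create $p^2$ candidates of \emph{type} $I$. For each such candidate $x$ and each $j\in\{1,\dots,p\}$, create
\[
1+[j\in I]-[j-1\in I]
\]
ballots $Z_{j-1}+x$, where brackets denote indicators. Give each anchor more than $p$ times as many private voters as there are ballots so far. Put $k=|Z|+p^2<2p^2$.

An intersection of ballots is empty, a singleton, a set $Z_j$, or a set $Z_j+x$. A strict chain of such sets has at most four members, so the semi-ladder index is at most four.

Fix $I$, and consider the Thiele score $f=\sum_{\ell\in I}F_\ell$. A covered private voter contributes $p/2$, and any voter contributes at most $p^2/2$. So a committee that misses an anchor scores less than $f(Z)$. In a committee containing $Z$, a candidate of type $I'$ adds $\ell+[\ell\in I']$ to $F_\ell$ for each $\ell\le p$, whatever the other members are. A candidate of type $I$ therefore adds
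\[
g=\frac p2+\sum_{\ell\in I}\ell<p^2
\]
to $f$, and one of any other type adds at most $g-1$. With $k$ seats one can score $f(Z)+p^2g$. With at most $k+1$ seats and no candidate of type $I$, one scores at most
\[
f(Z)+(p^2+1)(g-1)<f(Z)+p^2g .
\]
The set must therefore contain a candidate of each of the $\binom p{p/2}=2^{\Omega(\sqrt k)}$ types.
\end{proof}

\section{Outlook}

On biclique-free profiles, the choice among Thiele rules can be postponed until only polynomially many candidates remain, at the cost of one seat. On profiles of bounded semi-ladder index, the same reduction is possible for each known rule but not for all rules at once.

Two quantitative questions remain. Theorem~\ref{thm:size} concerns efficient algorithms, so rule-independent shortlists with exponent $o(d^2)$ might exist while being hard to find. We also do not know whether the exponent $\cO(h^3)$ in the total size of the kernel can be lowered to $\cO(h^2)$. Beyond welfare, one could ask for a small shortlist that also preserves proportionality axioms, which depend on more than the distribution of utilities.

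\end{document}
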